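\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}{Proposition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the differentiability of $\phi$-projections on arbitrary compact sets}
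\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For measures on a finite space, we study $\phi$-projections on compact sets that need not be convex, smooth or parametric. In the case of probability vectors and for $\phi''>0$, we show that three properties are equivalent at every strictly positive input: the differentiability of the $\phi$-projection, an intrinsic invertibility condition, and the asymptotic normality of the minimum $\phi$-divergence estimator. We then prove that all three hold at almost every input, whatever the set, and even when the projection has zero components. We also characterize the divergences for which differentiability almost everywhere holds for all compact sets. For finite measures, when $\phi''$ has countably many zeros, the only obstruction is a minimum at which $\phi$ fails to grow quadratically. For probability vectors, when $\phi$ is real analytic, the only obstruction is that $\phi''(1)=0$ and $\phi'$ has a specific symmetry. The differentiability theorem of Geenens, Kojadinovic and Martini is recovered under a weaker unicity assumption. For regular parametrizations and $\phi''>0$, its conditions are shown to be necessary and to hold generically.

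\medskip\noindent
\textbf{Keywords} asymptotic normality $\cdot$ differentiability almost everywhere $\cdot$ minimum $\phi$-divergence estimators $\cdot$ misspecification $\cdot$ $\phi$-projections
\end{abstract}

\section{Introduction}

A $\phi$-projection of a measure $t$ on a set $\Mc$ is an element of $\Mc$ whose $\phi$-divergence relative to $t$ is minimal. The notion covers both the $I$-projections of \citet{Csi75} and maximum likelihood estimation in multinomial models. Its dependence on $t$ matters for inference, because a derivative with respect to $t$ yields the influence function and the limiting distribution of the corresponding minimum $\phi$-divergence estimator.

On finite spaces, continuity was established for convex sets by \citet{GieRef17}, and misspecified parametric models were studied by \citet{Jim11}. Our starting point is Theorem~19 of \citet{GKM}. It concerns a set $\Mc$ with an injective, twice continuously differentiable parametrization. It gives continuous differentiability at $t_0$ provided that all vectors near $t_0$ have a unique projection, that the corresponding parameters are interior, and that a Hessian matrix is positive definite. For nonconvex sets, these authors suggest checking the conditions case by case, numerically if necessary. This leaves open whether the conditions are necessary, how often they hold, and what happens for sets with edges or singularities, or for projections with zero components.

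The purpose of the present work is to answer these questions assuming only that $\Mc$ is compact. Theorem~\ref{thm:point} extends the Jacobian formula of \citet{GKM} under a condition that involves no parametrization, and shows that this condition is necessary under mild assumptions on $\phi$. Theorem~\ref{thm:ae} removes every condition on $\Mc$ at almost every input. It applies to all the classical divergences and, within broad classes of functions $\phi$, determines exactly when such a statement is true. Theorem~\ref{thm:clt} is a converse of the delta method: when $\phi''>0$, a minimum $\phi$-divergence estimator is asymptotically normal if and only if the $\phi$-projection is differentiable at the true distribution.

Several of our tools come from the study of nearest point maps. \citet{Asp73} deduced from Alexandrov's theorem that Euclidean projections on closed sets are differentiable almost everywhere; see \citet{Zaj83} and \citet{KolSan21} for smooth uniformly convex norms. That argument adapts to $\phi$-projections as long as the mixed second derivatives of the divergence stay between two positive constants. The difficulty here is that they may vanish at a zero of $\phi''$, and vanish or explode at a zero component of the projection. A similar degeneracy occurs for the $\ell^p$ norms with $p>2$, for which \citet{Sjo18} proved that a component of the projection is differentiable almost everywhere on the set where it is nondegenerate. \citet{KabAho26} recently studied unicity and envelope functions for Bregman proximal maps with singular curvature.

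Our pointwise condition is expressed by second-order epi-convergence \citep[Chapter~13]{RocWet98}. The link between this notion and differentiability is known for metric projections on convex sets \citep{Nol95} and for Moreau envelopes of prox-regular functions \citep{Kha25}. We assume neither convexity nor prox-regularity. On the statistical side, \citet{Gey94} and \citet{Bru25} derived limiting distributions of constrained M-estimators from geometric assumptions, and \citet{FanSan19} showed that, for directionally differentiable maps, bootstrap consistency forces the derivative to be linear. Our converse assumes no directional differentiability. It rests on the unicity of monotone transport maps \citep{Bre91,McC95}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:diff} treats differentiability at a given point, then almost everywhere, and then for parametric sets. Section~\ref{sec:app} contains the statistical results. The proofs are gathered in the appendices.

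\section{Preliminaries on $\phi$-divergences and $\phi$-projections}
\label{sec:prelim}

\subsection{Notation}

Measures on a set with $m\ge2$ elements are identified with vectors of $[0,\infty)^m$. We work in two settings, one for finite measures and one for probability vectors:
\begin{enumerate}
\item[(F)] $\Omega=(0,\infty)^m$ and $T=\R^m$;
\item[(P)] $\Omega=\{t\in(0,\infty)^m:\sum_it_i=1\}$ and $T=\{h\in\R^m:\sum_ih_i=0\}$.
\end{enumerate}
Statements that do not name a setting apply to both. Null sets and density points refer to Lebesgue measure on the affine hull of $\Omega$. In particular, a statement that holds almost everywhere in~(F) gives no information on~(P). We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_m$ for the canonical basis and $u_\Ic$ for the subvector $(u_i)_{i\in\Ic}$.

\subsection{$\phi$-divergences}

The following condition is in force throughout. It amounts to Conditions~1 and~9 of \citet{GKM}, with an infinite value allowed at $0$.

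\begin{cond}[Standing assumption on $\phi$]
\label{cond:phi}
The function $\phi$ is strictly convex and twice continuously differentiable on $(0,\infty)$, and $\phi(0)=\lim_{x\downarrow0}\phi(x)\in\R\cup\{\infty\}$.
\end{cond}

We put $\phi'(0)=\lim_{x\downarrow0}\phi'(x)\in\R\cup\{-\infty\}$, and ``$\phi''>0$'' means that $\phi''$ has no zero in $(0,\infty)$. The $\phi$-divergence
\[
D_\phi(s\mid t)=\sum_{i=1}^mt_i\,\phi(s_i/t_i),\qquad s\in\bar\Omega,\ t\in\Omega,
\]
is jointly continuous as a function with values in $(-\infty,\infty]$.

\subsection{$\phi$-projections and their derivatives}

A \emph{model} is any nonempty compact set $\Mc\subset\bar\Omega$. When $\phi(0)=\infty$, we also ask that $\Mc$ meet $\Omega$, so that the divergence is not identically infinite on $\Mc$. For $t\in\Omega$, let $\Sc^*(t)$ be the set of minimizers of $D_\phi(\cdot\mid t)$ on $\Mc$. Its elements are the $\phi$-projections of $t$.

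By continuity and compactness, $\Sc^*(t)$ is nonempty and the graph of $\Sc^*$ is closed in $\Omega\times\Mc$. Consequently, if $\Sc^*(t_0)=\{s_0\}$, all the projections of $t$ tend to $s_0$ as $t\to t_0$. Moreover, the vectors with a unique projection form a Borel set, since $\{t:\operatorname{diam}\Sc^*(t)\ge\epsilon\}$ is closed in $\Omega$ for each $\epsilon>0$. We use the usual notion of derivative for set-valued maps \citep{Zaj83}.

\begin{defn}[Differentiability]
\label{def:diff}
The map $\Sc^*$ is differentiable at $t_0\in\Omega$ if $\Sc^*(t_0)$ is a singleton $\{s_0\}$ and there is a linear map $J[\Sc^*](t_0):T\to\R^m$ such that
\[
\sup_{s\in\Sc^*(t)}\|s-s_0-J[\Sc^*](t_0)(t-t_0)\|=o(\|t-t_0\|)\qquad\text{as }t\to t_0\text{ in }\Omega.
\]
\end{defn}

\section{On the differentiability of $\phi$-projections}
\label{sec:diff}

\subsection{Framework}

Let $\Mc$ be a model, $t_0\in\Omega$ and $s_0\in\Sc^*(t_0)$. The excess divergence
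\[
E(s)=D_\phi(s\mid t_0)-D_\phi(s_0\mid t_0)
\]
is nonnegative on $\Mc$. Put $r_i=s_{0,i}/t_{0,i}$ and split the indices into
\[
\Ic=\{i:r_i=0\},\qquad \Jc=\{i:r_i>0,\ \phi''(r_i)>0\},\qquad \Kc=\{i:r_i>0,\ \phi''(r_i)=0\}.
\]
Define $\nu\in\R^m$ and $\Delta=\diag(\Delta_1,\dots,\Delta_m)$ by
\[
\nu_i=\phi'(r_i),\quad\Delta_i=\frac{r_i\phi''(r_i)}{t_{0,i}}\quad\text{for }i\notin\Ic,\qquad\qquad\nu_i=\Delta_i=0\quad\text{for }i\in\Ic.
\]
When $\Ic=\emptyset$, $\Delta$ is the matrix $\Delta(t_0)$ of \citet{GKM}.

\subsection{The case of a given input}
\label{sec:point}

The next condition says that, once $\Mc$ is magnified around $s_0$, the excess divergence becomes a positive definite quadratic form on a linear subspace and is infinite elsewhere.

\begin{cond}[Intrinsic invertibility]
\label{cond:inv}
The vector $t_0$ has a unique $\phi$-projection $s_0$. Furthermore, for some $k\ge1$, some $m\times k$ matrix $A$ and some symmetric positive definite $k\times k$ matrix $H$, the function
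\[
Q(u)=\inf\{\theta^\top H\theta:A\theta=u\},\qquad\inf\emptyset=\infty,
\]
has the following properties for all $u\in\R^m$ and all positive sequences $\tau_n\to0$:
\begin{enumerate}[(a)]
\item $\liminf_n2E(s_n)/\tau_n^2\ge Q(u)$ whenever $s_n\in\Mc$ and $(s_n-s_0)/\tau_n\to u$;
\item if $Q(u)<\infty$, there is such a sequence $(s_n)$ with $2E(s_n)/\tau_n^2\to Q(u)$.
\end{enumerate}
\end{cond}

Our first main result is proven in Appendix~\ref{app:point}.

\begin{thm}[Differentiability of $\Sc^*$ at $t_0$]
\label{thm:point}
Let $\Mc$ be any model and let $t_0\in\Omega$.
\begin{enumerate}[(i)]
\item Under Condition~\ref{cond:inv}, $\Sc^*$ is differentiable at $t_0$ and, on $T$,
\begin{equation}
\label{eq:jac}
J[\Sc^*](t_0)=AH^{-1}A^\top\Delta.
\end{equation}
\item Assume that $\phi''>0$. In setting~{\rm(F)}, assume also that $\phi'(0)\ne0$ or that $\Sc^*(t_0)\subset\Omega$. Then Condition~\ref{cond:inv} is necessary for the differentiability of $\Sc^*$ at $t_0$.
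\end{enumerate}
\end{thm}

\begin{remark}
Neither assumption of~(ii) can simply be dropped. In setting~(P), take $\phi(x)=(x-1)^4$ and $\Mc=\bar\Omega$. Then $\Sc^*$ is the identity, while $E(s)=o(\|s-s_0\|^2)$. In setting~(F), take $\phi(x)=x^2$ and $\Mc=\{1\}\times[0,1]$. Then $\Sc^*$ is constant, while (a) would force $Q(e_2)<\infty$ and (b) would force $Q(-e_2)=\infty$.
\end{remark}

\subsection{The case of almost every input}
\label{sec:ae}

Part of Condition~\ref{cond:inv} holds generically with no further assumption on $\phi$. The results of this subsection are proven in Appendix~\ref{app:ae}.

\begin{prop}[Generic unicity and growth]
\label{prop:growth}
For any model $\Mc$, almost every $t_0\in\Omega$ has a unique $\phi$-projection $s_0$ and admits a constant $\kappa>0$ such that
\begin{equation}
\label{eq:partial}
E(s)\ge\kappa\|(s-s_0)_\Jc\|^2,\qquad s\in\Mc.
\end{equation}
\end{prop}

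Inequality~\eqref{eq:partial} gives no control of the components in $\Ic\cup\Kc$. Whether these can destroy differentiability depends on the following properties.

\begin{defn}[Flatness]
The function $\phi$ has a \emph{flat minimum} if it attains its minimum over $[0,\infty)$ at a point $x_0$ such that
\[
\liminf_{x\to x_0}\frac{\phi(x)-\phi(x_0)}{(x-x_0)^2}=0.
\]
It is \emph{symmetrically flat} if $\phi''(1)=0$ and
\[
\phi'\Big(\frac1{1+y}\Big)+\phi'\Big(\frac1{1-y}\Big)=2\phi'(1),\qquad y\in(0,1).
\]
\end{defn}

A flat minimum at $x_0>0$ simply means that $\phi'(x_0)=\phi''(x_0)=0$. We call $\phi$ \emph{universal} in a given setting if, for every $m$ and every model $\Mc$, the map $\Sc^*$ is differentiable at almost every point of $\Omega$.

\begin{thm}[Differentiability of $\Sc^*$ almost everywhere]
\label{thm:ae}
\leavevmode
\begin{enumerate}[(i)]
\item If $\phi''>0$, then $\phi$ is universal in setting~{\rm(P)}.
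\item If $\phi''$ has at most countably many zeros, then $\phi$ is universal in setting~{\rm(F)} if and only if it has no flat minimum.
\item If $\phi$ is real analytic on $(0,\infty)$, then $\phi$ is universal in setting~{\rm(P)} if and only if it is not symmetrically flat.
\end{enumerate}
\end{thm}

\begin{remark}
A function that is strongly convex on bounded intervals satisfies $\phi''>0$ and has no flat minimum. Hence all the divergences in Table~1 of \citet{GKM} are universal in both settings. These include the Kullback--Leibler, reverse Kullback--Leibler, Hellinger, Pearson, Neyman and Jensen--Shannon divergences. The two settings do differ, however. The function $x^\gamma$ is universal in~(P) for all $\gamma>1$, but in~(F) only for $\gamma\le2$. The function $(x-1)^4$, which appears in Remark~2 of that reference, is universal in~(P) and not in~(F). A primitive of $(1-1/x)^3$ is universal in neither.
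\end{remark}

\begin{remark}
The ``only if'' parts use nothing beyond Condition~\ref{cond:phi}, and the counterexamples have $m=3$ in~(F) and $m=4$ in~(P). We do not characterize universality in~(F) when $\phi''$ has uncountably many zeros, nor in~(P) when $\phi''$ has a zero and $\phi$ is not analytic.
\end{remark}

\subsection{The case of $\Mc$ parametric}
\label{sec:param}

We now return to the sets considered by \citet{GKM}.

\begin{cond}[Parametric model]
\label{cond:param}
We have $\Mc=\Sc(\bar\Theta)$, where $\Theta\subset\R^k$ is bounded with nonempty interior $\mathring\Theta$, and $\Sc:\bar\Theta\to\bar\Omega$ is continuous, injective, twice continuously differentiable on $\mathring\Theta$ and maps $\mathring\Theta$ into $\Omega$.
\end{cond}

Let $\vartheta^*=\Sc^{-1}\circ\Sc^*$. Let $\Omega_{\rm reg}$ be the set of $t\in\Omega$ such that every $\theta\in\vartheta^*(t)$ belongs to $\mathring\Theta$ and has a Jacobian matrix $J[\Sc](\theta)$ of rank $k$. This set is open because the graph of $\vartheta^*$ is closed and $\bar\Theta$ is compact. The next corollary is proven in Appendix~\ref{app:param}.

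\begin{cor}[Continuous differentiability of $\vartheta^*$]
\label{cor:param}
Assume Condition~\ref{cond:param}.
\begin{enumerate}[(i)]
\item Suppose that $\vartheta^*(t_0)=\{\theta_0\}\subset\mathring\Theta$ and that the Hessian matrix $H$ of $D_\phi(\Sc(\cdot)\mid t_0)$ at $\theta_0$ is positive definite. Then Condition~\ref{cond:inv} holds with this $H$ and $A=J[\Sc](\theta_0)$. Moreover, $\vartheta^*$ is single-valued and continuously differentiable near $t_0$, with $J[\vartheta^*](t_0)=H^{-1}A^\top\Delta$.
\item If $\phi''>0$ and $t_0\in\Omega_{\rm reg}$, the assumptions of~(i) are necessary for $\Sc^*$ to be differentiable at~$t_0$.
\item If $\phi''>0$, the assumptions of~(i) hold on an open subset of $\Omega_{\rm reg}$ of full measure.
\end{enumerate}
\end{cor}

In setting~(F), part~(i) contains Theorem~19 and Corollary~20 of \citet{GKM}, with unicity required only at $t_0$. Part~(ii) shows that, on $\Omega_{\rm reg}$, differentiability at one point implies continuous differentiability around it. Part~(iii) is in the spirit of the generic optimality conditions of \citet{SpiRoc79}.

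\begin{remark}
For general models, ``differentiable'' cannot be replaced by ``continuously differentiable'' in Theorem~\ref{thm:ae}. In setting~(P), let $\phi''>0$ and let $\Mc\subset\Omega$ be compact, nowhere dense and of positive measure. By Jensen's inequality, $\Sc^*$ is the identity on $\Mc$, so its derivative is the identity at almost every point of $\Mc$. If $\Sc^*$ were continuously differentiable near such a point, its range $\Mc$ would have an interior point.
\end{remark}

\section{Applications to minimum $\phi$-divergence estimators}
\label{sec:app}

In this section, we work in setting~(P), assume that $\phi''>0$ and write $q_0$ for $t_0\in\Omega$. Let $q_n$ be random probability vectors such that $\sqrt n(q_n-q_0)$ converges weakly to a centered normal distribution with support $T$ and covariance matrix $\Sigma_0$. The basic example is the vector of empirical frequencies of an independent sample from $q_0$, for which $\Sigma_0=\diag(q_0)-q_0q_0^\top$.

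A minimum $\phi$-divergence estimator is a random vector $p_n$ that belongs to $\Sc^*(q_n)$ whenever $q_n\in\Omega$. We call it \emph{asymptotically normal} if, for some vector $p_0$, $\sqrt n(p_n-p_0)$ converges weakly to a centered, possibly degenerate, normal distribution. The proofs for this section are in Appendix~\ref{app:stat}.

\subsection{A converse of the delta method}

\begin{thm}[Asymptotic normality and differentiability]
\label{thm:clt}
For any model $\Mc$, any $q_0\in\Omega$ and any minimum $\phi$-divergence estimator $p_n$, the following are equivalent:
\begin{enumerate}[(i)]
\item Condition~\ref{cond:inv} holds at $q_0$;
\item $\Sc^*$ is differentiable at $q_0$;
\item $p_n$ is asymptotically normal.
\end{enumerate}
In that case, $p_0$ is the $\phi$-projection of $q_0$ and, with $G=AH^{-1}A^\top\Delta$,
\begin{equation}
\label{eq:linear}
\sqrt n(p_n-p_0)=G\sqrt n(q_n-q_0)+o_{\mathbb P}(1).
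\end{equation}
\end{thm}

Thus asymptotic normality by itself implies the unicity of the projection of $q_0$ and the linear representation~\eqref{eq:linear}. It depends neither on the way ties are broken nor on the choice of $q_n$.

\subsection{Correctly specified models}

When $q_0\in\Mc$, the criterion is purely geometric and does not involve $\phi$. Say that $\Mc$ has the \emph{tangent space} $L$ at $q_0$ if $L$ is a linear subspace and, for every positive sequence $\tau_n\to0$, the limits of the convergent sequences $(s_n-q_0)/\tau_n$ with $s_n\in\Mc$ are exactly the elements of $L$.

\begin{cor}
\label{cor:well}
Let $q_0\in\Mc\cap\Omega$. Then $p_n$ is asymptotically normal if and only if $\Mc$ has a tangent space $L$ at $q_0$. In that case, $G$ is the orthogonal projection on $L$ for the inner product $\sum_iu_iv_i/q_{0,i}$.
\end{cor}

The ``if'' part is of a classical type \citep{Bir64,Gey94}. The corollary shows that this sufficient condition cannot be weakened.

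\subsection{Possibly misspecified models}

\begin{cor}
\label{cor:miss}
For any model $\Mc$, the following hold for almost every $q_0\in\Omega$. The $\phi$-projection $p_0$ of $q_0$ is unique and Condition~\ref{cond:inv} is satisfied. The influence function, that is, the derivative of $\epsilon\mapsto\Sc^*((1-\epsilon)q_0+\epsilon e_j)$ at $0$, exists and equals $G(e_j-q_0)$. Finally, for every minimum $\phi$-divergence estimator, $\sqrt n(p_n-p_0)$ converges weakly to $N(0,G\Sigma_0G^\top)$.
\end{cor}

With $\phi(x)=-\log x$, this covers the maximum likelihood estimator of the cell probabilities in every closed multinomial model that contains a positive vector. Mixture models, latent class models and models with order restrictions are included, with no identifiability or rank assumption. Since $\Mc$ is often a null set, the result is mainly informative under misspecification, and is complementary to Corollary~\ref{cor:well}.

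\appendix

\section{Proofs of the results of Section~\ref{sec:point}}
\label{app:point}

In all the proofs, $K$ and $\kappa$ denote positive constants that may change from line to line, unless they are explicitly fixed. Adding a constant to $\phi$ changes neither $\Sc^*$ nor $E$. Unless stated otherwise, we therefore assume that $\phi(0)\in\{0,\infty\}$. If $\phi(0)=\infty$, then $\Ic=\emptyset$.

Let $\psi(x)=x\phi'(x)-\phi(x)$ for $x>0$. Since $\psi'(x)=x\phi''(x)$ is nonnegative and vanishes on no interval, $\psi$ is strictly increasing. If $\phi(0)=0$, the inequalities $\phi(x)\le x\phi'(x)\le\phi(2x)-\phi(x)$ show that $\psi$ extends continuously by $\psi(0)=0$. The derivative of $w\mapsto w\phi(v/w)$ is $-\psi(v/w)$. Hence, whenever $E(s)<\infty$,
\begin{equation}
\label{eq:C}
D_\phi(s\mid t)-D_\phi(s_0\mid t)=E(s)-C(s,t),\qquad
C(s,t)=\sum_{i=1}^m\int_{t_{0,i}}^{t_i}\Big[\psi\Big(\frac{s_i}w\Big)-\psi\Big(\frac{s_{0,i}}w\Big)\Big]dw.
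\end{equation}
The projections of $t$ are thus the minimizers of $E-C(\cdot,t)$. For $s\ne s_0$, the derivative of $C(s,\cdot)$ at $t_0$ in the direction $s-s_0\in T$ is
\begin{equation}
\label{eq:twist}
\sum_{i=1}^m(s_i-s_{0,i})\big[\psi(s_i/t_{0,i})-\psi(s_{0,i}/t_{0,i})\big]>0.
\end{equation}
The components that vanish at $s_0$ contribute to $E(s)$ the amount
\[
R(s)=\sum_{i\in\Ic}t_{0,i}\,\phi(s_i/t_{0,i}).
\]
A strictly convex function has at most two zeros. Therefore, for $s$ near $s_0$, all the terms of $R(s)$ have the same sign, which depends only on $\phi$. In particular,
\begin{equation}
\label{eq:Rlin}
\|s_\Ic\|\le K|R(s)|\quad\text{near }s_0,\qquad\text{if }\phi'(0)\ne0.
\end{equation}

\begin{lem}
\label{lem:local}
As $(s,t)\to(s_0,t_0)$ in $\Mc\times\Omega$,
\begin{align}
E(s)&=\nu^\top(s-s_0)+R(s)+O(\|(s-s_0)_{\Jc\cup\Kc}\|^2),\label{eq:Eexp}\\
C(s,t)&=(t-t_0)^\top\Delta(s-s_0)+\sum_{i\in\Ic}(t_i-t_{0,i})\rho_i(s,t)+o(\|t-t_0\|\,\|s-s_0\|),\label{eq:Cexp}
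\end{align}
where $0\le\rho_i(s,t)\le K|R(s)|$. If $(s,t)$ is close enough to $(s_0,t_0)$ and $s\in\Sc^*(t)$, then
\begin{equation}
\label{eq:basic}
0\le E(s)\le C(s,t)\le K\|t-t_0\|\,\|s-s_0\|.
\end{equation}
\end{lem}

\begin{proof}
Equation~\eqref{eq:Eexp} is Taylor's formula. For $i\notin\Ic$, the $i$th term of $C(s,t)$ equals
\begin{equation}
\label{eq:double}
\int_{t_{0,i}}^{t_i}\int_{s_{0,i}}^{s_i}\frac v{w^2}\,\phi''\Big(\frac vw\Big)\,dv\,dw,
\end{equation}
and the integrand tends to $\Delta_i$. Now let $i\in\Ic$. If $\phi'(0)$ is finite, then $\psi(x)=o(x)$ at $0$, and we take $\rho_i=0$. If $\phi'(0)=-\infty$, let $\rho_i$ be the average of $\psi(s_i/w)$ over the interval of integration. Near $0$, we then have $0\le\psi\le-\phi$, and $-\phi$ is increasing, concave and zero at $0$. Thus $\psi(s_i/w)\le2|\phi(s_i/t_{0,i})|$ for $w\ge t_{0,i}/2$. This proves~\eqref{eq:Cexp}.

If $s\in\Sc^*(t)$, then $0\le E(s)\le C(s,t)$ by~\eqref{eq:C}. By~\eqref{eq:Eexp}, $|R(s)|\le E(s)+K\|s-s_0\|$. Hence $C(s,t)\le K\|t-t_0\|(\|s-s_0\|+C(s,t))$, which gives~\eqref{eq:basic} for $t$ near $t_0$.
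\end{proof}

We shall repeatedly use the following consequence of~\eqref{eq:basic}. If $\Sc^*(t_0)=\{s_0\}$ and
\begin{equation}
\label{eq:growth}
E(s)\ge\kappa\|s-s_0\|^2\qquad\text{for all }s\in\Mc\text{ near }s_0,
\end{equation}
then
\begin{equation}
\label{eq:calm}
\|s-s_0\|\le K\|t-t_0\|\qquad\text{for all }t\text{ near }t_0\text{ and all }s\in\Sc^*(t).
\end{equation}

Call $u\in T$ \emph{critical} if there are positive numbers $\tau_n\to0$ and points $s_n\in\Mc$ such that $(s_n-s_0)/\tau_n\to u$ and $E(s_n)=O(\tau_n^2)$. Put
\[
W=\{u\in T:u_\Ic=0,\ \nu^\top u=0\}.
\]

\begin{lem}
\label{lem:critical}
Let $u$ be critical, with sequences $(\tau_n)$ and $(s_n)$ as above, and let $t_n\in\Omega$ satisfy $(t_n-t_0)/\tau_n\to h$.
\begin{enumerate}[(i)]
\item We have $u_\Ic\ge0$ and $R(s_n)/\tau_n\to-\nu^\top u$. Hence $\nu^\top u$ cannot take both signs on critical vectors, and $u\in W$ if $-u$ is also critical.
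\item If $\nu^\top u=0$, then $C(s_n,t_n)/\tau_n^2\to h^\top\Delta u$.
\item If $h_\Ic\ge0$, then $\liminf_nC(s_n,t_n)/\tau_n^2\ge h^\top\Delta u$.
\end{enumerate}
\end{lem}

\begin{proof}
Part~(i) follows from $s_n\ge0$, from~\eqref{eq:Eexp} and from the constant sign of $R$. It shows that the numbers $\rho_i(s_n,t_n)/\tau_n\ge0$ are bounded, and that they tend to $0$ if $\nu^\top u=0$. Parts~(ii) and~(iii) now follow from~\eqref{eq:Cexp}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:point}~(i)]
The function $Q$ vanishes only at $0$. If~\eqref{eq:growth} failed, there would be points $s_n\to s_0$ of $\Mc$ with $\tau_n=\|s_n-s_0\|>0$ and $E(s_n)=o(\tau_n^2)$. Along a subsequence, this contradicts~(a). Thus~\eqref{eq:growth} and~\eqref{eq:calm} hold. By~(b), every vector of $\im A$ is critical, so $\im A\subset W$ by Lemma~\ref{lem:critical}~(i).

Let $t_n\to t_0$, $\tau_n=\|t_n-t_0\|>0$ and $s_n\in\Sc^*(t_n)$. By~\eqref{eq:calm}, every subsequence has a further subsequence along which $(t_n-t_0)/\tau_n\to h$ and $(s_n-s_0)/\tau_n\to u$. It suffices to show that $u=AH^{-1}A^\top\Delta h$. By~\eqref{eq:basic}, $E(s_n)=O(\tau_n^2)$, so $u\in\im A$ by~(a). Given $v\in\im A$, let $(s_n')$ be the sequence provided by~(b) for $v$. We divide the inequality
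\[
E(s_n)-C(s_n,t_n)\le E(s_n')-C(s_n',t_n)
\]
by $\tau_n^2$ and use~(a) and Lemma~\ref{lem:critical}~(ii) to obtain
\[
\tfrac12Q(u)-h^\top\Delta u\le\tfrac12Q(v)-h^\top\Delta v.
\]
Choose $\theta$ with $A\theta=u$ and $\theta^\top H\theta=Q(u)$. The last display shows that $\theta$ minimizes the function $\theta'\mapsto\frac12\theta'^\top H\theta'-h^\top\Delta A\theta'$ on $\R^k$. Therefore $\theta=H^{-1}A^\top\Delta h$.
\end{proof}

We derive the converse from a weaker hypothesis than differentiability, as this will be needed for Theorem~\ref{thm:clt}.

\begin{lem}
\label{lem:weak}
Under the assumptions of Theorem~\ref{thm:point}~(ii), let $\Sc^*(t_0)=\{s_0\}$ and let $G:T\to\R^m$ be linear. Suppose that, for every $h\in T$, there are $t_n\in\Omega$ and $s_n\in\Sc^*(t_n)$ with $\sqrt n(t_n-t_0)\to h$ and $\sqrt n(s_n-s_0)\to Gh$. Then Condition~\ref{cond:inv} holds.
\end{lem}

\begin{proof}
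Fix a positive sequence $\tau_n\to0$. Using the terms of index $\lceil\tau_n^{-2}\rceil$, we obtain, for each $h\in T$, points $t_n^h$ and $s_n^h\in\Sc^*(t_n^h)$ with
\[
(t_n^h-t_0)/\tau_n\to h,\qquad(s_n^h-s_0)/\tau_n\to Gh.
\]
For $h=0$, we take $t_n^0=t_0$ and $s_n^0=s_0$. By~\eqref{eq:basic}, the sequence $E_n(h)=E(s_n^h)/\tau_n^2$ is bounded. All the vectors of $L=G(T)$ are thus critical, and $L\subset W$. Since $\phi''>0$, the form $u^\top\Delta v$ is an inner product on $W$.

\emph{Step 1: the form $Q$ and property~(b).} Let $b(h,h')=h^\top\Delta Gh'$. The optimality of $s_n^h$ and Lemma~\ref{lem:critical}~(ii) give
\begin{equation}
\label{eq:compare}
E_n(h)-b(h,h)\le E_n(h')-b(h,h')+o(1),\qquad h,h'\in T.
\end{equation}
Apply this to $jh/N$ and $(j-1)h/N$, in both orders, and sum over $j=1,\dots,N$. This yields
\[
\frac{N-1}{2N}\,b(h,h)\le\liminf_nE_n(h)\le\limsup_nE_n(h)\le\frac{N+1}{2N}\,b(h,h).
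\]
Hence $E_n(h)\to b(h,h)/2$, and $b(h,h)\ge0$. By~\eqref{eq:compare}, the function $h'\mapsto\frac12b(h',h')-b(h,h')$ is minimal at $h$. Its derivative vanishes there, which means that $b$ is symmetric.

If $Gh=0$, then $b(\cdot,h)=0$. Conversely, if $b(h,h)=0$, the Cauchy--Schwarz inequality gives $(Gh)^\top\Delta Gh=b(Gh,h)=0$, so that $Gh=0$. Thus $Q(Gh)=b(h,h)$ defines a positive definite quadratic form on $L$, which does not depend on $(\tau_n)$. Extended by $\infty$ outside $L$, it has the form required in Condition~\ref{cond:inv}: take a basis of $L$ as the columns of $A$, or take $A=0$ if $L=\{0\}$. The sequences $(s_n^h)$ establish~(b).

\emph{Step 2: a lower bound.} Let $s_n\in\Mc$ with $(s_n-s_0)/\tau_n\to u$. To prove~(a), we may pass to a subsequence and assume that $E(s_n)/\tau_n^2\to\ell<\infty$. Comparing $s_n$ with the projection $s_n^h$ of $t_n^h$ and using Lemma~\ref{lem:critical}, we get
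\begin{equation}
\label{eq:lower}
\ell\ge h^\top\Delta u-\tfrac12b(h,h)\qquad\text{whenever }h\in T\text{ and either }h_\Ic\ge0\text{ or }\nu^\top u=0.
\end{equation}
Suppose that such an $h$ satisfies $h^\top\Delta v=0$ for all $v\in L$. Then $b(h,h)=0$, and applying~\eqref{eq:lower} to large positive multiples of $h$ gives
\begin{equation}
\label{eq:polar}
h^\top\Delta u\le0.
\end{equation}

\emph{Step 3: $u\in W$.} If $\Ic=\emptyset$, then $R=0$ and this follows from Lemma~\ref{lem:critical}~(i). Let $\Ic\ne\emptyset$.

In setting~(P), fix $a>\max_j|\nu_j|$ and put $h_j=(\pm\nu_j-a)/\Delta_j<0$ for $j\notin\Ic$, with the same sign for all $j$. Choose $h_\Ic\ge0$ so that $h\in T$. For $v\in T$,
\[
h^\top\Delta v=\pm\nu^\top v+a\sum_{i\in\Ic}v_i,
\]
which vanishes on $W\supset L$. By~\eqref{eq:polar}, $|\nu^\top u|+a\sum_{i\in\Ic}u_i\le0$. As $u_\Ic\ge0$, we obtain $u\in W$.

In setting~(F), put $h_j=\pm\nu_j/\Delta_j$ for $j\notin\Ic$ and $h_\Ic=0$. Then~\eqref{eq:polar} gives $\nu^\top u=0$, so that $R(s_n)=o(\tau_n)$. Since $\phi'(0)\ne0$, inequality~\eqref{eq:Rlin} gives $u_\Ic=0$.

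\emph{Step 4: property~(a).} Write $u=Gh'+h$, where $h'\in T$ and $h\in W$ is orthogonal to $L$ for the inner product defined by $\Delta$. By~\eqref{eq:polar}, $h^\top\Delta h=h^\top\Delta u\le0$, so $h=0$. Applying~\eqref{eq:lower} to $h'$ gives $\ell\ge b(h',h')/2=Q(u)/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:point}~(ii)]
Apply Lemma~\ref{lem:weak} with $G=J[\Sc^*](t_0)$ and $t_n=t_0+h/\sqrt n$ for large $n$.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:ae}}
\label{app:ae}

We use Lebesgue's density theorem and two other classical results. By Alexandrov's theorem, a concave function on an open ball has a second-order Taylor expansion at almost every point \citep[Section~6.4]{EvaGar92}. By Stepanov's theorem, a real function $g$ on an open subset of a Euclidean space is differentiable at almost every point $x$ at which $\limsup_{y\to x}|g(y)-g(x)|/\|y-x\|<\infty$ \citep[Theorem~3.1.9]{Fed69}.

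\begin{proof}[\bf Proof of Proposition~\ref{prop:growth}]
Let $\Mc_N$ be the compact set of those $s\in\Mc$ that have finite divergence and no component in $(0,1/N)$. It is nonempty for large $N$. For such $N$, put
\[
V_N(t)=\min_{s\in\Mc_N}D_\phi(s\mid t),\qquad\Omega_N=\{t\in\Omega:\Sc^*(t)\cap\Mc_N\ne\emptyset\}.
\]
The sets $\Omega_N$ are closed in $\Omega$ and cover it. On a closed ball contained in $\Omega$, the Hessian matrices of the functions $D_\phi(s\mid\cdot)$, $s\in\Mc_N$, are uniformly bounded. Hence $V_N-K\|\cdot\|^2$ is concave on that ball for some $K$. It follows that, for almost every $t_0$, each $V_N$ has a second-order expansion at $t_0$, and $t_0$ is a density point of each $\Omega_N$ that contains it. Fix such a $t_0$ and let $s_0\in\Sc^*(t_0)$.

If $s\in\Sc^*(t_0)$, choose $N$ with $s,s_0\in\Mc_N$. The functions $D_\phi(s\mid\cdot)$ and $D_\phi(s_0\mid\cdot)$ both touch $V_N$ from above at $t_0$, so they have the same derivative on $T$ there. By~\eqref{eq:C} and~\eqref{eq:twist}, $s=s_0$. This proves unicity.

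Now fix $N$ with $s_0\in\Mc_N$. The function $D_\phi(s_0\mid\cdot)-V_N$ is nonnegative, vanishes at $t_0$ and has a second-order expansion there. It is therefore $O(\|t-t_0\|^2)$. On $\Omega_N$, we have $D_\phi(s\mid\cdot)\ge V_N$ for \emph{all} $s\in\Mc$. By~\eqref{eq:C},
\begin{equation}
\label{eq:test}
E(s)\ge C(s,t)-K\|t-t_0\|^2\qquad\text{for }s\in\Mc\text{ near }s_0\text{ and }t\in\Omega_N\text{ near }t_0.
\end{equation}

Let $s\in\Mc$ be close to $s_0$, with $d=\|(s-s_0)_\Jc\|>0$. Choose $\epsilon\in\{-1,1\}^m$ such that $\epsilon_i(s_i-s_{0,i})\ge0$ for all $i$. In setting~(P), both signs occur in $\epsilon$. In either setting, we can thus fix $h^\epsilon\in T$, depending only on $\epsilon$, with $\epsilon_ih_i^\epsilon\ge2$ for all $i$. As $t_0$ is a density point and there are finitely many $\epsilon$, for all small $\delta>0$ there is $t\in\Omega_N$ with $\|t-t_0-\delta h^\epsilon\|\le\delta$. Then $\epsilon_i(t_i-t_{0,i})\ge\delta$ for all $i$.

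Since $\psi$ is increasing, every term of $C(s,t)$ is nonnegative. By~\eqref{eq:double}, the term of index $j\in\Jc$ is at least $\Delta_j\delta|s_j-s_{0,j}|/2$. Thus~\eqref{eq:test} gives $E(s)\ge\kappa\delta d-K\delta^2$, with constants that do not depend on $s$ or $\delta$. The choice $\delta=\kappa d/(2K)$ proves~\eqref{eq:partial} near $s_0$. Outside any neighborhood of $s_0$, $E$ is bounded away from $0$ by compactness and unicity, so~\eqref{eq:partial} holds on all of $\Mc$.
\end{proof}

Write $s(t)$ for the projection of $t$ when it is unique, and recall that $s(\cdot)$ is continuous on its Borel domain. Two points of this domain are said to be in the same \emph{class} if they have the same sets $\Ic,\Jc,\Kc$ and the same ratios $r_i$, $i\in\Kc$. Classes are Borel sets, and there are countably many of them when $\phi''$ has at most countably many zeros.

\begin{lem}
\label{lem:class}
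Let $\Cc$ be a measurable subset of a class. Let $t_0\in\Cc$ be a density point of $\Cc$ at which~\eqref{eq:partial} holds, and let $h\in T$ satisfy $\Delta h=0$ or $\Delta h=\nu$. Then there are $t_n\in\Cc$ such that
\[
n(t_n-t_0)\to h\qquad\text{and}\qquad n(s(t_n)-s_0)\to u=\sum_{i\notin\Jc}r_ih_ie_i.
\]
Moreover, $u\in T$ and $\nu^\top u=0$.
\end{lem}

\begin{proof}
By density, there are $t_n\in\Cc$ with $n(t_n-t_0)\to h$. Put $\tau_n=1/n$, $s_n=s(t_n)\to s_0$ and $d_n=\|(s_n-s_0)_\Jc\|$. For $i\notin\Jc$, we have $s_{n,i}=r_it_{n,i}$. Hence $R(s_n)=0$ and $\|s_n-s_0\|=O(\tau_n+d_n)$. The assumption on $h$ and~\eqref{eq:Eexp} give $h^\top\Delta(s_n-s_0)\le E(s_n)+o(\tau_n+d_n)$. By~\eqref{eq:Cexp},
\[
E(s_n)\le C(s_n,t_n)\le\tau_nE(s_n)+o(\tau_n(\tau_n+d_n)).
\]
Since $\kappa d_n^2\le E(s_n)$, it follows that $d_n=o(\tau_n)$ and $E(s_n)=o(\tau_n^2)$. Thus $n(s_n-s_0)\to u$, so $u\in T$, and $\nu^\top u=0$ by Lemma~\ref{lem:critical}~(i).
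\end{proof}

For $v,w>0$ and $v'\ge0$ (with $v'>0$ if $\phi(0)=\infty$), define $\beta$ by $\beta(v,v,w)=\phi''(v/w)/(2w)$ and
\begin{equation}
\label{eq:beta}
w\phi(v'/w)-w\phi(v/w)=\phi'(v/w)(v'-v)+\beta(v',v,w)(v'-v)^2.
\end{equation}
This function is continuous, and it is positive when $v'\ne v$. Given $\Jc$ and a scalar $\lambda$, let $\Lambda_\lambda(s,t)$ be the vector obtained from $t$ by replacing each $t_j$, $j\in\Jc$, with
\[
\frac{s_j}{(\phi')^{-1}(\lambda\phi'(s_j/t_j))},
\]
whenever this is defined. This operation multiplies $\phi'(s_j/t_j)$ by $\lambda$. The curves $\lambda\mapsto\Lambda_\lambda(s,t)$ play the role of normal rays, and the next proof is modeled on the classical argument showing that a cut locus is null.

\begin{lem}
\label{lem:slide}
In setting~{\rm(F)}, suppose that $\phi(0)=\phi'(0)=0$. For almost every $t_0$ such that $\Kc=\emptyset$, there is $\kappa'>0$ such that $E\ge\kappa'R$ on $\Mc$.
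\end{lem}

\begin{proof}
Here $\phi>0$ on $(0,\infty)$, so $R(s)>0$ unless $s_\Ic=0$. Write $E_t$ and $R_t$ for the functions associated with the base point $t$, and call $t$ \emph{bad} if there is no such $\kappa'$. Within a class, each of the inequalities~\eqref{eq:partial} and $E_t\ge\kappa'R_t$, with a fixed constant, defines a relatively closed set of points $t$. Suppose that the lemma fails. By Proposition~\ref{prop:growth} and inner regularity, some class with $\Kc=\emptyset$ then contains a compact set $B$ of bad points, of positive measure, on which~\eqref{eq:partial} holds with a fixed $\kappa$.

For $t\in B$ and $\lambda\in(0,1]$, let $t^\lambda=\Lambda_\lambda(s(t),t)$. This point depends continuously on $(t,\lambda)$, and $t^1=t$. By~\eqref{eq:beta}, for $s\in\Mc$,
\begin{multline*}
D_\phi(s\mid t^\lambda)-D_\phi(s(t)\mid t^\lambda)=\lambda E_t(s)+(1-\lambda)R_t(s)\\
+\sum_{j\in\Jc}\big[\beta(s_j,s_j(t),t_j^\lambda)-\lambda\beta(s_j,s_j(t),t_j)\big](s_j-s_j(t))^2.
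\end{multline*}
The brackets tend to $0$ as $\lambda\to1$, uniformly on $\Mc\times B$. Hence there is $\lambda_0\in(0,1)$ such that, for $\lambda\in[\lambda_0,1)$, $t\in B$ and $s\in\Mc$,
\begin{equation}
\label{eq:slide}
D_\phi(s\mid t^\lambda)-D_\phi(s(t)\mid t^\lambda)\ge\frac\kappa2\|(s-s(t))_\Jc\|^2+(1-\lambda)R_t(s).
\end{equation}
So $s(t)$ is the unique projection of $t^\lambda$. Since $R_{t^\lambda}=R_t$, the point $t^\lambda$ is not bad.

The compact sets $B^\lambda=\{t^\lambda:t\in B\}$, $\lambda\in[\lambda_0,1)$, are pairwise disjoint. Indeed, if $t^\lambda=\tilde t^{\,\mu}$ with $t,\tilde t\in B$ and $\lambda<\mu$, then $s(t)=s(\tilde t)$, and so $\tilde t=t^{\lambda/\mu}$ would not be bad. As there are uncountably many such sets, one of them, say $B^\lambda$, is null.

Let $t,\tilde t\in B$. Add~\eqref{eq:slide} with $s=s(\tilde t)$ to the same inequality with $t$ and $\tilde t$ exchanged. The components in $\Ic$ cancel on the left-hand side. The others give integrals of the form~\eqref{eq:double} over rectangles in a fixed compact subset of $(0,\infty)^2$. Therefore
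\[
\kappa\|s(t)-s(\tilde t)\|^2\le K\|t^\lambda-\tilde t^{\,\lambda}\|\,\|s(t)-s(\tilde t)\|,
\]
and $s(t)$ is a Lipschitz function of $t^\lambda$. Because $\phi''(s_j(t)/t_j)>0$ for $j\in\Jc$, the map $\Lambda_{1/\lambda}$ is continuously differentiable near the compact set $\{(s(t),t^\lambda):t\in B\}$. Hence $t=\Lambda_{1/\lambda}(s(t),t^\lambda)$ is also a Lipschitz function of $t^\lambda$. The set $B$ is thus a Lipschitz image of a null set, which is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ae}: sufficiency]
It is enough to prove~\eqref{eq:calm} for almost every $t_0$. Indeed, Stepanov's theorem then shows that the functions $t\mapsto\max\{s_i:s\in\Sc^*(t)\}$ and $t\mapsto\min\{s_i:s\in\Sc^*(t)\}$ are differentiable almost everywhere. They are ordered, and they agree wherever the projection is unique. Their derivatives thus agree almost everywhere, which gives differentiability in the sense of Definition~\ref{def:diff}.

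In all three parts there are countably many classes. We may therefore fix a class $\Cc$ of positive measure and consider only those density points $t_0\in\Cc$ at which~\eqref{eq:partial} holds. For $s\in\Mc$, put $d=\|(s-s_0)_\Jc\|$.

\emph{Part~(i).} Here $\Kc=\emptyset$. Since $s$ and $s_0$ have the same mass, $\sum_{i\in\Ic}s_i=-\sum_{j\in\Jc}(s_j-s_{0,j})$. Hence $\|s-s_0\|\le Kd$, and~\eqref{eq:partial} implies~\eqref{eq:growth} and~\eqref{eq:calm}.

\emph{Part~(ii).} Suppose that $\phi$ has no flat minimum. If $i\in\Kc$, Lemma~\ref{lem:class} with $h=e_i$ gives $r_i\phi'(r_i)=0$, so that $r_i$ would be a flat minimum. Hence $\Kc=\emptyset$. To obtain~\eqref{eq:growth}, it remains to show that $\|s_\Ic\|^2\le KE(s)$ near $s_0$. If $\phi'(0)\ne0$, then~\eqref{eq:Rlin}, \eqref{eq:Eexp} and~\eqref{eq:partial} give
\[
\|s_\Ic\|\le K|R(s)|\le K(E(s)+d)\le K\sqrt{E(s)}.
\]
If $\phi'(0)=0$, then $\phi$ is minimal at $0$. This minimum is not flat, so $R(s)\ge\kappa\|s_\Ic\|^2$ near $s_0$, and Lemma~\ref{lem:slide} concludes.

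\emph{Part~(iii).} Suppose that $\phi$ is analytic and not symmetrically flat. If $\Kc=\emptyset$, the proof of~(i) applies. Let $\Kc\ne\emptyset$. For $i\in\Kc$ and $i'\in\Ic\cup\Kc$, Lemma~\ref{lem:class} with $h=e_i-e_{i'}$ gives $r_ie_i-r_{i'}e_{i'}\in T$, that is, $r_i=r_{i'}$. Hence $\Ic=\emptyset$, and the ratios $r_i$, $i\in\Kc$, have a common value $z$. In setting~(P), adding an affine function to $\phi$ changes neither $\Sc^*$, $E$, $C$ nor symmetric flatness. We may thus assume that $\phi(z)=\phi'(z)=0$.

Suppose first that $\Jc=\emptyset$. Then $z=1$ and $s_0=t_0$. The function $\bar\phi(y)=\max\{\phi(1+y),\phi(1-y)\}$ is convex and strictly increasing on $[0,1)$, with $\bar\phi(0)=0$. Let $t$ be close to $t_0$, $s\in\Sc^*(t)$ and $a=\min_it_i$. The vector $s-t\in T$ has a component at least $\|s-t\|/(2m)$ and a component at most $-\|s-t\|/(2m)$. Therefore
\[
\bar\phi\Big(\frac{a\|s-t\|}{2m}\Big)\le a\,\bar\phi\Big(\frac{\|s-t\|}{2m}\Big)\le D_\phi(s\mid t)\le D_\phi(t_0\mid t)\le\bar\phi\Big(\frac{\|t-t_0\|}a\Big),
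\]
which proves~\eqref{eq:calm}.

It remains to exclude the case $\Jc\ne\emptyset$. On the open set of positive pairs $(s_\Jc,t_\Jc)$ with $\phi''(s_j/t_j)>0$ for all $j\in\Jc$, consider the analytic vector field
\[
\Xc=\sum_{j\in\Jc}\frac{t_j^2\,\phi'(s_j/t_j)}{s_j\,\phi''(s_j/t_j)}\,\frac\partial{\partial t_j}.
\]
Its flow at time $\mu$ fixes $s$ and sends $t$ to $\Lambda_{\exp(-\mu)}(s,t)$. We claim that, if a smooth function $g$ vanishes at $(s(t)_\Jc,t_\Jc)$ for almost every $t\in\Cc$, then so does $\Xc g$. To see this, let $\Cc'\subset\Cc$ be the set where $g$ vanishes, and let $t_0\in\Cc'$ be a density point satisfying~\eqref{eq:partial}. Put $h_j=\nu_j/\Delta_j$ for $j\in\Jc$ and choose $h_\Kc$ so that $h\in T$. Then $\Delta h=\nu$. By Lemma~\ref{lem:class}, there are $t_n\in\Cc'$ with $n(t_n-t_0)\to h$ and $n(s(t_n)-s_0)_\Jc\to0$. Differentiating $g$ along this sequence proves the claim.

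Since $s_i(t)=zt_i$ for $i\in\Kc$, the function
\[
g=z\Big(1-\sum_{j\in\Jc}t_j\Big)-\Big(1-\sum_{j\in\Jc}s_j\Big)
\]
vanishes on $\Cc$. By induction, there is $t_0\in\Cc$ at which $\Xc^ng=0$ for all $n\ge0$. By analyticity, $g$ vanishes along the flow line through this point for small times. In other words, with $\chi(v)=z/(\phi')^{-1}(v)-1$, the function
\[
\Phi(\lambda)=z-1-\sum_{j\in\Jc}s_{0,j}\,\chi(\lambda\nu_j)
\]
vanishes near $\lambda=1$. Note that $\Phi$ is defined on an open interval containing $[0,1]$, and that $\nu_j\ne0$ for $j\in\Jc$ because $r_j\ne z$.

As $\phi'$ is analytic and strictly increasing, near any $x_*>0$ we can write $\phi'(x)-\phi'(x_*)=w(x)^p$, where $p$ is odd, $w$ is analytic and $w'(x_*)>0$. So $(\phi')^{-1}(v)$ is locally an analytic function of the real root $(v-\phi'(x_*))^{1/p}$. Near each $\lambda_*$, $\Phi$ is therefore an analytic function of an odd root of $\lambda-\lambda_*$. Its zeros can accumulate at $\lambda_*$ only if it vanishes near $\lambda_*$, and it follows that $\Phi$ vanishes identically.

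Taking $\lambda=0$ gives $z=1$, so $\phi''(1)=0$. Near $0$, expand $\chi(v)=\sum_{n\ge1}c_n(v^{1/p})^n$ with $p$ odd. The identity $\Phi=0$ gives
\[
c_n\sum_{j\in\Jc}s_{0,j}\,(\nu_j^{1/p})^n=0,\qquad n\ge1.
\]
For even $n$ the sum is positive, so $c_n=0$. Hence $\chi$ is odd near $0$, and so is its inverse $y\mapsto\phi'(1/(1+y))$. By analyticity, this inverse is odd on $(-1,1)$. Thus $\phi$ is symmetrically flat, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ae}: necessity]
Both counterexamples consist of a planar piece and a sequence of finite grids accumulating on it. Model points $S(a,p,\epsilon)$ will be indexed by $a\in[0,\frac12]$, $p\in[\frac18,\frac14]$ and $\epsilon\in[0,\frac1{16}]$. Inputs will be indexed by $\xi,\pi\in[\frac18,\frac14]$ and $y\in Y$, where $Y$ is a compact interval of positive length. The choices of $Y$ below are possible because $\{\phi''>0\}$ is open and dense.

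In setting~(F), let $x_0$ be a flat minimum and normalize $\phi(x_0)=0$. Choose $Y\subset(x_0,\infty)$ on which $\phi''>0$. Put $\omega=x_0/(1+x_0)$, $v=\phi'(y)>0$ and
\[
t=\Big(\frac\xi{1+x_0},\ \frac\pi y,\ \frac{1-\pi}y\Big),\qquad S(a,p,\epsilon)=(a,\ p-\epsilon,\ 1-p-\epsilon).
\]
In setting~(P), let $\phi$ be symmetrically flat, put $x_0=1$ and normalize $\phi(1)=\phi'(1)=0$. Choose $Y\subset(0,1)$ on which $\phi''(1/(1\pm y))>0$. Put $\omega=1$, $v=\phi'(1/(1-y))=-\phi'(1/(1+y))>0$ and
\[
t=\big(\xi,\ 1-2\pi-\xi,\ \pi(1-y),\ \pi(1+y)\big),\qquad S(a,p,\epsilon)=(a,\ 1-2p-a,\ p-\epsilon,\ p+\epsilon).
\]
In both cases, $(\xi,\pi,y)$ is a smooth system of coordinates on a part of $\Omega$. Let
\[
\Ec(a,p,\epsilon)=D_\phi(S(a,p,\epsilon)\mid t)-D_\phi(S(\omega\xi,\pi,0)\mid t).
\]

By~\eqref{eq:beta}, the last two components contribute to $\Ec$ the amount
\[
-2v\epsilon+\beta_1(p-\pi-\epsilon)^2+\beta_2(p-\pi+\epsilon)^2,
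\]
where $v,\beta_1,\beta_2$ lie between two positive constants. The contribution of the other components is nonnegative. When $p=\pi$, it vanishes only for $a=\omega\xi$, and for $|a-\omega\xi|\le\sigma$ it is at most
\[
\eta(\sigma)=\sup\{\phi(x):x\ge0,\ |x-x_0|\le8(1+x_0)\sigma\}.
\]
We can therefore fix $K\ge1$ and $\epsilon_0\in(0,\frac1{16}]$ such that, for all the inputs considered and all $\epsilon\le\epsilon_0$,
\begin{align}
\Ec(a,p,\epsilon)&\ge(p-\pi)^2/K-K\epsilon,\label{eq:ex1}\\
\Ec(a,\pi,\epsilon)&\le\eta(\sigma)-2\epsilon/K\qquad\text{if }|a-\omega\xi|\le\sigma.\label{eq:ex2}
\end{align}

The function $\eta$ is positive and nondecreasing, and flatness gives $\liminf_{\sigma\downarrow0}\eta(\sigma)/\sigma^2=0$. By monotonicity, the same holds along the powers of $2$. Hence there is a decreasing sequence of powers of $2$, $\sigma_n\le\frac18$ for $n\ge1$, such that the numbers $\epsilon_n=K\eta(\sigma_n)$ satisfy
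\[
\epsilon_n\le\epsilon_0,\qquad K^2\epsilon_{n+1}<\epsilon_n,\qquad K\sqrt{\epsilon_n}\le8^{-n}\sigma_n/100.
\]
Let $\Ac_n=\sigma_n\Z\cap(0,\frac12]$ and $\Pc_n=4^{-n}\sigma_n\Z\cap[\frac18,\frac14]$, so that the sets $\Ac_n$ increase with $n$. Define
\[
\Mc=S\big([0,\tfrac12]\times[\tfrac18,\tfrac14]\times\{0\}\big)\ \cup\ \bigcup_{n\ge1}S\big(\Ac_n\times\Pc_n\times\{\epsilon_n\}\big).
\]
This set is compact because $\epsilon_n\to0$, and it meets $\Omega$.

Consider first an input with $\pi\in\Pc_n$. By~\eqref{eq:ex2}, some point of the $n$th grid has $\Ec\le-\epsilon_n/K$. By~\eqref{eq:ex1}, the points of the planar piece and of the later grids have $\Ec\ge-K\epsilon_{n+1}>-\epsilon_n/K$. Every projection of this input thus lies in one of the first $n$ grids, and its first component belongs to $\Ac_n$.

Consider next the inputs such that
\[
\dist(\pi,\Pc_n)>K\sqrt{\epsilon_n}\ \text{ for all }n,\qquad\dist(\omega\xi,\Ac_n)\ge2^{-n}\sigma_n\ \text{ for all large }n.
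\]
As $\Pc_n$ has at most $4^n/\sigma_n$ elements, the first requirement excludes a set of values of $\pi$ of measure at most $\sum_n2^{-n}/50<\frac18$. The second always holds if $\omega=0$, and otherwise holds for almost every $\xi$ by the Borel--Cantelli lemma. These inputs therefore form a set of positive measure. By~\eqref{eq:ex1}, $\Ec>0$ on all the grids, so such an input has the unique projection $S(\omega\xi,\pi,0)$. Now move $\pi$ to a nearest point of $\Pc_n$. The input moves by $O(4^{-n}\sigma_n)$ while, for large $n$, the first component of its projection moves by at least $2^{-n}\sigma_n$. Hence $\Sc^*$ is differentiable at none of these inputs.
\end{proof}

\section{Proof of the result of Section~\ref{sec:param}}
\label{app:param}

\begin{proof}[\bf Proof of Corollary~\ref{cor:param}]
The map $\Sc$ is a homeomorphism from $\bar\Theta$ onto $\Mc$. At an interior minimizer $\theta_0$, with Hessian matrix $H$,
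\begin{equation}
\label{eq:taylor}
2E(\Sc(\theta))=(\theta-\theta_0)^\top H(\theta-\theta_0)+o(\|\theta-\theta_0\|^2).
\end{equation}

(i) Let $s_n=\Sc(\theta_n)$ satisfy $(s_n-s_0)/\tau_n\to u$, so that $\theta_n\to\theta_0$. Suppose that $2E(s_n)/\tau_n^2$ has a finite limit along a subsequence. By~\eqref{eq:taylor}, $(\theta_n-\theta_0)/\tau_n$ converges to some $\theta$ along a further subsequence. Then $A\theta=u$, and the limit is $\theta^\top H\theta\ge Q(u)$. This proves~(a). For~(b), use $\Sc(\theta_0+\tau_n\theta)$, where $\theta$ attains $Q(u)$.

For $t$ near $t_0$, all the elements of $\vartheta^*(t)$ are close to $\theta_0$. They are thus interior and solve $\nabla_\theta D_\phi(\Sc(\theta)\mid t)=0$. The left-hand side is continuously differentiable. At $(\theta_0,t_0)$, its derivatives with respect to $\theta$ and $t$ are $H$ and $-A^\top\Delta$. As in \citet{GKM}, we apply the implicit function theorem. It gives the local unicity of the solution, its continuous differentiability and the stated Jacobian.

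(ii) By Theorem~\ref{thm:point}~(ii), differentiability implies Condition~\ref{cond:inv}, and hence unicity and~\eqref{eq:growth}. Then~\eqref{eq:taylor} gives $\theta^\top H\theta\ge2\kappa\|J[\Sc](\theta_0)\theta\|^2$ for all $\theta\in\R^k$. Since $J[\Sc](\theta_0)$ has rank $k$, $H$ is positive definite.

(iii) On $\Omega_{\rm reg}$, we have $\Ic=\Kc=\emptyset$. Proposition~\ref{prop:growth} thus gives unicity and~\eqref{eq:growth} almost everywhere, and $H$ is then positive definite as in~(ii). The assumptions of~(i) define an open set, by the conclusion of~(i) and the continuity of the Hessian matrix.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:app}}
\label{app:stat}

A set of pairs in a Euclidean space is \emph{cyclically monotone} if $\sum_{j=1}^N(y^j)^\top(u^{j+1}-u^j)\le0$ for all its elements $(y^1,u^1),\dots,(y^N,u^N)$, where $u^{N+1}=u^1$. For such a set, there is a closed proper convex function $g$ such that $u\in\partial g(y)$ for all its elements $(y,u)$ \citep[Theorem~24.8]{Roc70}. We also use the following unicity theorem \citep[Main Theorem]{McC95}: if the gradients of two convex functions transform an absolutely continuous probability measure into the same measure, they coincide almost surely.

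\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}]
Statements~(i) and~(ii) are equivalent by Theorem~\ref{thm:point}. They imply~\eqref{eq:linear}, and hence~(iii), by Definition~\ref{def:diff} and~\eqref{eq:jac}.

Assume~(iii). The pairs $\sqrt n(q_n-q_0,p_n-p_0)$ are tight. Let $(X,U)$ be a weak limit along a subsequence, and let $\Gamma$ be the support of its distribution. Each of $X$ and $U$ is a centered normal vector whose distribution does not depend on the subsequence. The first components of the elements of $\Gamma$ are dense in $T$.

Let $(h,u)\in\Gamma$. By the portmanteau theorem, and since $\mathbb P(q_n\in\Omega)\to1$, any neighborhood of $(h,u)$ contains the rescaled pair with positive probability on $\{q_n\in\Omega\}$, for all large $n$ in the subsequence. Thus there are deterministic points $t_n\in\Omega$ and $s_n\in\Sc^*(t_n)$ such that, along the subsequence,
\begin{equation}
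\label{eq:realize}
\sqrt n(t_n-q_0)\to h,\qquad\sqrt n(s_n-p_0)\to u.
\end{equation}
In particular, $p_0\in\Sc^*(q_0)$. We use the notation of Appendix~\ref{app:point} with $(s_0,t_0)=(p_0,q_0)$.

\emph{Step 1: unicity.} Let $s\in\Sc^*(q_0)$, so that $E(s)=0$. The optimality of $s_n$ and~\eqref{eq:basic} give $C(s,t_n)\le C(s_n,t_n)-E(s_n)=O(1/n)$. Hence the derivative of $C(s,\cdot)$ at $q_0$ in the direction $h$ is nonpositive. By density, this holds for all $h\in T$, and~\eqref{eq:twist} forces $s=p_0$.

\emph{Step 2: cyclical monotonicity.} By~\eqref{eq:basic} and~\eqref{eq:realize}, $u$ is critical whenever $(h,u)\in\Gamma$. By Lemma~\ref{lem:critical}~(i), none of the variables $U_i$, $i\in\Ic$, and $\nu^\top U$ takes both signs. Being centered, they vanish almost surely, so $\Gamma\subset T\times W$.

Let $(h^j,u^j)\in\Gamma$ for $j=1,\dots,N$, with sequences $(t_n^j,s_n^j)$ as in~\eqref{eq:realize} and indices taken modulo $N$. We sum over $j$ the inequalities
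\[
E(s_n^j)-C(s_n^j,t_n^j)\le E(s_n^{j+1})-C(s_n^{j+1},t_n^j).
\]
The terms in $E$ cancel. Multiplying by $n$ and using Lemma~\ref{lem:critical}~(ii), we obtain
\[
\sum_{j=1}^N(h^j)^\top\Delta(u^{j+1}-u^j)\le0.
\]
If $\Pi$ denotes the Euclidean orthogonal projection on $W$, the set $\{(\Pi\Delta h,u):(h,u)\in\Gamma\}$ is therefore cyclically monotone.

\emph{Step 3: linearity.} If $W=\{0\}$, then $U=GX$ with $G=0$. Otherwise, let $Y=\Pi\Delta X$. As $\Delta$ is positive definite on $W\subset T$, the map $\Pi\Delta$ sends $T$ onto $W$. Hence $Y$ is a nondegenerate normal vector in $W$. By Step~2, $U\in\partial g(Y)$ almost surely for some proper convex function $g$ on $W$. The domain of $g$ is convex and dense, so $g$ is finite, hence differentiable almost everywhere. Thus $U=\nabla g(Y)$ almost surely.

Let $\Sigma_Y$ and $\Sigma_U$ be the covariance operators of $Y$ and $U$ on $W$, and consider the classical transport map between normal distributions \citep[see, e.g.,][]{OlkPuk82},
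\[
M=\Sigma_Y^{-1/2}\big(\Sigma_Y^{1/2}\Sigma_U\Sigma_Y^{1/2}\big)^{1/2}\Sigma_Y^{-1/2}.
\]
It is symmetric and positive semi-definite, so it is the gradient of a convex function. Since $M\Sigma_YM=\Sigma_U$, the vectors $MY$ and $U$ have the same distribution. McCann's theorem gives $U=MY=GX$ almost surely, with $G=M\Pi\Delta$.

\emph{Step 4: conclusion.} The map $G$ does not depend on the subsequence. The whole sequence of rescaled pairs thus converges weakly to $(X,GX)$, whose support is $\{(h,Gh):h\in T\}$. So~\eqref{eq:realize} can be achieved along the whole sequence, for every $h\in T$, with $u=Gh$. By Step~1 and Lemma~\ref{lem:weak}, statement~(i) holds.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:well}]
By Jensen's inequality, $\Sc^*(q_0)=\{q_0\}$. Here $\Delta=\phi''(1)\diag(q_0)^{-1}$, and Taylor's formula gives $2E(s_n)/\tau_n^2\to u^\top\Delta u$ whenever $s_n\in\Mc$ and $(s_n-q_0)/\tau_n\to u$. Under Condition~\ref{cond:inv}, properties~(a) and~(b) then show that $\im A$ is a tangent space. Conversely, if $L$ is a tangent space, Condition~\ref{cond:inv} holds with the columns of $A$ forming a basis of $L$ and $H=A^\top\Delta A$ (or with $A=0$ if $L=\{0\}$). The result follows from Theorem~\ref{thm:clt}, since $A(A^\top\Delta A)^{-1}A^\top\Delta$ is the stated projection.
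\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:miss}]
By Theorem~\ref{thm:ae}~(i), $\Sc^*$ is differentiable at almost every $q_0$. At such a point, Theorem~\ref{thm:clt} applies, and the influence function is the derivative~\eqref{eq:jac} in the direction $e_j-q_0\in T$.
\end{proof}

\end{document}
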